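\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ue}{\approx_?}
\newcommand{\spp}{\mathit{sp}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\unit}{\langle\rangle}

\title{Nominal A- and C-Unification in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal C-unification reduces equations between terms with binders and commutative operators to finitely many fixpoint problems. We extend this reduction to problems that also contain associative operators (binary, non-commutative, without unit). Finitely many fixpoint problems no longer suffice, but a sound and complete set of them is generated by finite graphs computable in polynomial space. In particular, solvability is in PSPACE, which is the best class known even for word equations. The same bound holds for ground satisfiability of Boolean combinations of equations and freshness constraints. If associative-commutative operators are admitted as well, that problem is in NEXPTIME.
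\end{abstract}

\section{Introduction}

The syntax of a logic or a programming language is usually taken up to two identifications: bound names may be renamed, and some operators satisfy equational axioms. A unification algorithm for such a syntax has to respect both.

Nominal unification~\cite{UPG} deals with the first. Its terms contain atoms $a$, abstractions $[a]t$, and variables $\pi.X$ carrying a suspended permutation of atoms. Its solutions consist of a substitution and of freshness constraints $a\#X$.

Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and Nantes-Sobrinho~\cite{source} added commutative (C) operators. Their soundness and completeness theorems replace a problem by finitely many triples, each made of a freshness context, a substitution and a set of \emph{fixpoint equations} $\pi.X\ue X$. They left other equational theories for future work. Here we treat associativity (A), the axiom of concatenation and of sequential composition.

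\medskip\noindent\textbf{Contributions:}
We prove that the solutions of a nominal problem with free, commutative and associative symbols are exactly those of a set of triples of the same kind as in~\cite{source}. This set must in general be infinite. It is read off the paths of finitely many finite graphs, whose edges carry substitutions with integer exponents subject to linear constraints. The graphs are computed in polynomial space, and solvability is in PSPACE (Theorem~\ref{thm:main}). Without associative symbols the construction gives a finite set of triples and membership in NP, as in~\cite{source}. To our knowledge, no decision procedure for nominal A-unification has been published.

Associativity leads to word equations on which a group of permutations acts. This group, and the alphabet, have exponential size, and commutative operators produce letters with complicated stabilisers. We solve such equations in space polynomial in the \emph{logarithm} of the order of the group. The key fact is Lemma~\ref{lem:stretch}: if consecutive windows of logarithmic length in a word lie in one orbit, then that part of the word has the form $y\,(\gamma y)\,(\gamma^2y)\cdots$ for a single permutation $\gamma$.

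We then admit disequations and negated freshness constraints, interpreted over ground terms. Satisfiability of quantifier-free formulas remains in PSPACE, and it is in NEXPTIME when free, A, C and associative-commutative (AC) symbols occur together (Theorem~\ref{thm:neg}). Throughout, equational symbols are binary and have no units, and there are no atom variables.

\medskip\noindent\textbf{Related work:}
Solutions of fixpoint equations modulo C are enumerated in~\cite{frocos}. Taking fixed-point constraints as primitive makes nominal C-unification finitary~\cite{lmcs,caires}. Equality checking modulo A, C and AC was formalised in~\cite{tcs}, and nominal AC-matching in~\cite{acmatch}. Nominal problems with disequations, without equational axioms, are studied in~\cite{nep}.

Word equations were shown decidable by Makanin~\cite{makanin} and in PSPACE by Plandowski~\cite{pla04}, who also described all solutions by a graph~\cite{pla06}. They are nominal problems with one associative symbol and atoms as letters, so a smaller complexity class for our problem would also be one for word equations.

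The closest result to our Section~\ref{sec:words} is due to Diekert and Elder~\cite{DE}. They describe all solutions of word equations twisted by a finite group $H$, allowing an involution and regular constraints, which we do not treat. Their space bound has a factor $|H|$. For the groups arising here that bound is exponential.

We borrow several ideas. Guessing identifications, a theory for each variable and a linear order comes from the combination method of Baader and Schulz~\cite{BS}. Representing fixpoint equations by generators of a permutation group comes from~\cite{letrec}. Section~\ref{sec:words} follows Je\.z's recompression~\cite{jez}, including its left/right partitions and its linear systems for block lengths. Factorisations determined by windows appear in~\cite{pla04}, and the fact that logarithmically many letters determine the stabiliser of a word is used in~\cite{DE}.

\medskip\noindent\textbf{Organisation:}
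Section~\ref{sec:back} fixes the notation. Section~\ref{sec:alg} reduces nominal problems to systems of word equations and proves the reduction sound and complete. Section~\ref{sec:words} generates the solutions of these systems and gives the main theorem. Section~\ref{sec:neg} adds negation and AC symbols, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We use infinite sets of atoms $a,b,\dots$ and variables $X,Y,\dots$. Permutations $\pi,\rho,\gamma$ of atoms move finitely many atoms, and are composed as functions. A signature $\Sigma$ has free symbols $g$ and binary symbols $f$, each of the latter declared C, A or AC. The words ``commutative'' and ``associative'' refer to the first two kinds only. Terms are given by
\[
s,t ::= \unit \mid a \mid [a]t \mid \langle s,t\rangle \mid g\,t \mid f(s,t) \mid \pi.X .
\]
The term $\pi\cdot t$ is obtained by applying $\pi$ to all atoms of $t$, with $\pi\cdot(\rho.X)=(\pi\rho).X$. Substitutions act by $(\pi.X)\sigma=\pi\cdot X\sigma$. The \emph{head} of a term is its outermost constructor; all abstractions have the same head, as do all atoms and all suspensions $\pi.X$. If $f$ is A or AC, the \emph{$f$-factors} of $f(s,t)$ are those of $s$ followed by those of $t$, and a term with another head is its own only $f$-factor.

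A \emph{freshness context} $\nabla$ is a finite set of constraints $a\#X$. Under $\nabla$, the atom $a$ is fresh for $\unit$, for atoms $b\ne a$, for $[a]t$, and for $\pi.X$ if $(\pi^{-1}a)\#X\in\nabla$. It is fresh for any other compound term if it is fresh for its arguments. The relation $\nabla\vdash s\approx t$ is generated by the following rules.
\begin{itemize}
\item $\unit\approx\unit$ and $a\approx a$. Also $\pi.X\approx\rho.X$ if $a\#X\in\nabla$ whenever $\pi a\neq\rho a$.
\item Pairs, applications of one free symbol, and abstractions of one atom are compared componentwise.
\item For $a\ne b$, $[a]s\approx[b]t$ if $s\approx(a\,b)\cdot t$ and $a\#t$.
\item For commutative $f$, $f(s_0,s_1)\approx f(t_0,t_1)$ if $s_0\approx t_i$ and $s_1\approx t_{1-i}$ for some $i\in\{0,1\}$.
\item For associative $f$, two terms with head $f$ are equivalent if their lists of $f$-factors are equivalent term by term. For an AC symbol the lists may be reordered.
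\end{itemize}
The following standard properties are proved by induction on terms; see~\cite{UPG,tcs}.

\begin{lemma}[Basic properties]\label{lem:basic}
For each $\nabla$, the relation $\approx$ is a congruence. It is compatible with permutations and preserves freshness, size and head. Its rules are invertible. Moreover, $a\#t$ holds iff $\pi a\#\pi\cdot t$ does, and a permutation that moves only atoms fresh for $t$ fixes $t$ up to $\approx$.
\end{lemma}

Let $M_\nabla$ be the set of equivalence classes. For associative $f$, it is the free semigroup, under $f$, on the classes whose head is not $f$. For an AC symbol it is the free commutative semigroup on them. We refer to iterated applications of $f$ as \emph{$f$-products}.

\begin{definition}[Problems and solutions]
A \emph{problem} $\PP=\langle\Delta,P\rangle$ consists of a freshness context $\Delta$ and a finite set $P$ of equations $s\ue t$ and constraints $a\#_?t$. A \emph{solution} is a pair $\langle\nabla,\sigma\rangle$ such that the $\sigma$-instances of all members of $\Delta$ and $P$ hold under $\nabla$. The set of solutions is $\U(\PP)$.
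\end{definition}

Only the classes of the terms $X\sigma$ matter, so we also regard a solution as a valuation of the variables in $M_\nabla$.

\begin{definition}[Fixpoint triple]
A \emph{fixpoint triple} for $\PP$ is $T=\langle\Delta',\delta,F\rangle$, where $\delta$ maps the variables of $\PP$ to terms in new variables, the \emph{parameters}, and $\Delta'$ and $F$ are a freshness context and a finite set of fixpoint equations on the parameters. The set $\U(T)$ consists of the $\langle\nabla,\sigma\rangle$ for which some solution $\langle\nabla,\lambda\rangle$ of $\langle\Delta',F\rangle$ satisfies $\nabla\vdash X\sigma\approx X\delta\lambda$ for all variables $X$ of $\PP$.
\end{definition}

Apart from the use of new variables, these are the successful triples of~\cite{source}. The set $\U(T)$ is never empty, because $\lambda$ may send every parameter to $\unit$.

\begin{example}
Let $\circ$ be associative. The solutions of $X\circ a\ue a\circ X$ are the products $a\circ\dots\circ a$. If $\U(T)$ contains only such solutions, then $X\delta$ has no parameter, since a parameter could be replaced by $\unit$. Hence infinitely many triples are needed.
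\end{example}

\begin{example}\label{ex:power}
Consider $Y\circ\pi.X\ue X\circ Y$. For each $e\geq1$, the triple
\[
\langle\,\emptyset,\ \{Y/Z,\ X/Z\circ\pi.Z\circ\dots\circ\pi^{e-1}.Z\},\ \{\pi^e.Z\ue Z\}\,\rangle
\]
describes solutions. If $\pi=(a_1\,a_2\,a_3\,a_4)$, $e=2$ and $*$ is commutative, one may take $a_1*a_3$ for $Z$. If instead $Y$ is the tuple of all atoms moved by $\pi$, then $X$ must be such a product with $e$ a multiple of the order of $\pi$. The number of distinct factors of $X$ can therefore be superpolynomial.
\end{example}

\section{A nominal A- and C-unification algorithm}\label{sec:alg}

In this section and the next there are no AC symbols. Fix a problem $\PP$, and let $A_0$ be the set of atoms occurring in it, including those in permutations. Put
\[
G=\Sym(A_0),\qquad q=|G|,\qquad k=\lfloor\log_2q\rfloor+1 .
\]
The number $k$ is polynomial in the size of $\PP$. A strictly decreasing chain of subgroups of $G$ has fewer than $k$ steps, so every subgroup has a generating set with fewer than $k$ elements. Subgroups are always given in this way; membership in them is decidable in polynomial time~\cite{FHL}. Orbits and stabilisers refer to $G$.

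By naming each subterm with a new variable, we turn $\PP$ into a \emph{flat} problem $Q$ on a set $V$ of variables. Its constraints have the forms $X\ue\pi.Y$, $a\#_?X$ and $X\ue t$, where $t$ is one of $\unit$, $a$, $[a]Y$, $\langle Y,Z\rangle$, $g\,Y$, $f(Y,Z)$. The solutions of $\PP$ are the restrictions of those of $Q$.

\subsection{Layouts}

A layout records which variables take values in the same orbit, and how $G$ acts on each of these orbits.

\begin{definition}[Layout]
A \emph{layout} $L$ consists of new variables $R_1,\dots,R_r$, with $r\le|V|$, and of the following data:
\begin{itemize}
\item for each $X\in V$, a suspension $X^L=\pi.R_i$ with $\pi\in G$;
\item for each $i$, a subgroup $H_i\le G$ and an $H_i$-invariant set $S_i\subseteq A_0$;
\item for each $i$, a \emph{sort}, which is an associative symbol of $\PP$ or $0$.
\end{itemize}
Write $t^L$ for $t$ with every $X$ replaced by $X^L$. If $X\ue t$ is in $Q$, $t$ is not a suspension and $X^L=\pi.R_i$, then $\pi^{-1}\cdot t^L$ is called a \emph{definition} of $R_i$.
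\end{definition}

A layout determines \emph{formal} relations $\equiv$ and $\#_L$. On suspensions they are
\[
\pi.R_i\equiv\rho.R_j \iff i=j \text{ and } \pi^{-1}\rho\in H_i,
\qquad
a\,\#_L\,\pi.R_i\iff a\notin\pi S_i .
\]
We extend them to terms consisting of one non-associative constructor applied to suspensions. For this, apply the rule of Section~\ref{sec:back} for that constructor once, and read its premises formally. Terms with different heads are never related by $\equiv$.

A valuation $w$ \emph{respects} $R_i$ if $H_i$ fixes $w(R_i)$ and all atoms of $A_0\setminus S_i$ are fresh for $w(R_i)$. It is \emph{exact} on a set of variables $R_i$ if their values lie in distinct orbits, the stabiliser of $w(R_i)$ is $H_i$, and $S_i$ is the set of atoms of $A_0$ that are not fresh for $w(R_i)$. The next lemma is immediate from Lemma~\ref{lem:basic}.

\begin{lemma}[Formal statements]\label{lem:formal}
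If a statement $s\equiv t$ or $a\,\#_L\,t$ holds and $w$ respects its variables, then the corresponding statement is true under $w$. If $w$ is exact on these variables, the converse also holds.
\end{lemma}

\begin{definition}[Consistent layout]
A layout is \emph{consistent} if:
\begin{description}
\item[(L1)] The constraints $X\ue\pi.Y$ and $a\#_?X$ of $Q$ hold formally.
\item[(L2)] A definition of $R_i$ contains only variables $R_j$ with $j<i$. Its head is $f$ if $R_i$ has sort $f$, and is not associative if $R_i$ has sort $0$.
\item[(L3)] If $R_i$ has sort $0$, then all definitions $t,t'$ of $R_i$ satisfy $t\equiv t'$, $\gamma\cdot t\equiv t$ for the generators $\gamma$ of $H_i$, and $a\,\#_L\,t$ for $a\in A_0\setminus S_i$.
\end{description}
\end{definition}

Layouts have polynomial size, and consistency is checked in polynomial time.

\subsection{Word systems}

The definitions with an associative head are handled by word equations. Let $\Omega=A_0\uplus\{1,\dots,r\}$, where $G$ fixes the numbers. The numbers will serve as an occurs check.

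\begin{definition}[Alphabets and morphisms]
An \emph{alphabet} is a set $\Gamma$ with an action of $G$ and a map $\spp:\Gamma\to2^\Omega$ such that $\spp(\pi y)=\pi\,\spp(y)$. The action extends letterwise to words, and $\spp$ extends by union. A \emph{morphism} from $\Gamma$ to $\Gamma'$ is an equivariant map $\varphi:\Gamma\to\Gamma'^{+}$ with $\spp(\varphi(y))\subseteq\spp(y)$, extended to words by concatenation.
\end{definition}

A finite alphabet is described by one representative $b$ of each orbit, its stabiliser $H$, and the $H$-invariant set $\spp(b)$. Any such data define an alphabet, the orbit of $b$ being $G/H$. A letter is written $\pi b$, so the letters are never listed.

\begin{definition}[Word system]
A \emph{word system} $E$ has a finite alphabet $B$, finitely many unknowns $X$, each with a set $\Omega_X\subseteq\Omega$, and a finite list of equations. Each side of an equation is a non-empty word of letters of $B$ and of symbols $\pi.X$ with $\pi\in G$.

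A \emph{solution} over an alphabet $\Gamma\supseteq B$ is a map $\tau$ from the unknowns to $\Gamma^+$, with $\spp(\tau(X))\subseteq\Omega_X$, that makes the two sides of each equation identical when $\pi.X$ is replaced by $\pi\tau(X)$.

A family of solutions, each over a finite alphabet $B\uplus N$, is \emph{complete} if every solution over any $\Gamma\supseteq B$ equals $\varphi\tau$ for some $\tau$ in the family and some morphism $\varphi$ that is the identity on $B$.
\end{definition}

\begin{definition}[The systems $E_f$]
For a consistent layout and an associative symbol $f$ of $\PP$, the system $E_f$ is as follows.
\begin{itemize}
\item Its alphabet $B_f$ has one orbit for each $R_j$ whose sort is not $f$. The representative is $R_j$, with stabiliser $H_j$ and $\spp(R_j)=S_j\cup\{j\}$.
\item Its unknowns are the $R_i$ of sort $f$, with $\Omega_{R_i}=S_i\cup\{1,\dots,i-1\}$.
\item For each unknown $R_i$, it has the equation $R_i=s\,s'$ for every definition $f(s,s')$ of $R_i$, and $\gamma.R_i=R_i$ for every generator $\gamma$ of $H_i$.
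\end{itemize}
\end{definition}

\subsection{Soundness and completeness}

\begin{definition}[Triple of a layout]\label{def:triple}
Let $L$ be consistent, and let $\tau_f$ solve $E_f$ over a finite alphabet $B_f\uplus N_f$, for each $f$. The triple $T(L,(\tau_f)_f)=\langle\Delta',\delta,F\rangle$ has two kinds of parameters:
\begin{itemize}
\item the $R_i$ of sort $0$ without definition, with $H=H_i$ and $S=S_i$;
\item the orbit representatives $Z$ of the $N_f$, with $H$ the stabiliser of $Z$ and $S=\spp(Z)\cap A_0$.
\end{itemize}
For each parameter $Z$, put $a\#Z$ in $\Delta'$ for $a\in A_0\setminus S$, and put $\gamma.Z\ue Z$ in $F$ for the generators $\gamma$ of $H$. The terms $R_i\delta$ are defined by induction on $i$.
\begin{itemize}
\item If $R_i$ is a parameter, $R_i\delta=R_i$.
\item If $R_i$ has sort $0$ and its first definition is $t$, then $R_i\delta=t\delta$.
\item If $R_i$ has sort $f$, then $R_i\delta$ is the $f$-product of the letters of $\tau_f(R_i)$. A letter $\pi R_j$ is read as $\pi\cdot R_j\delta$, and a letter $\pi Z$ of $N_f$ as $\pi.Z$.
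\end{itemize}
Finally $X\delta=X^L\delta$ for $X\in V$.
\end{definition}

The induction is well founded by (L2) and the choice of $\Omega_{R_i}$. When a letter can be written in several ways, we choose any of them.

\begin{theorem}[Soundness]\label{thm:sound}
For every such triple $T$, $\U(T)\subseteq\U(\PP)$.
\end{theorem}

\begin{proof}
Take values in $M_\nabla$ for the parameters that satisfy $\Delta'$ and $F$, and let $w(R_i)$ be the resulting value of $R_i\delta$. We show by induction on $i$ that $w$ respects $R_i$.

For a parameter, this is what $\Delta'$ and $F$ say. For $R_i$ of sort $0$ with a definition, it follows from (L3) and Lemma~\ref{lem:formal}.

Let $R_i$ have sort $f$. The letters of $\tau_f(R_i)$ lie in $N_f$ or in orbits of variables $R_j$ with $j<i$. The stabiliser of each representative involved fixes its value. So evaluation is well defined and equivariant on these orbits. Also, an atom of $A_0\setminus\spp(y)$ is fresh for the value of $y$. Now $H_i$ fixes the word $\tau_f(R_i)$, and $\spp(\tau_f(R_i))\cap A_0\subseteq S_i$. Hence $w$ respects $R_i$.

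It follows that the constraints in (L1) are true under $w$. By (L3), each $R_i$ of sort $0$ has the same value as all its definitions. For a definition $f(s,s')$ with $f$ associative, evaluating the equation $R_i=s\,s'$ gives $w(R_i)=f(w(s),w(s'))$. Thus $X\mapsto w(X^L)$ solves $Q$. \qed
\end{proof}

\begin{lemma}[Layout of a solution]\label{lem:layout}
Let $v$ solve $Q$ in $M_\nabla$. There are a consistent layout $L$ and an exact valuation $R_i\mapsto x_i$ that gives each $X^L$ the value $v(X)$. Moreover, for each $f$, the classes with head other than $f$ form an alphabet $\Gamma_f\supseteq B_f$, and the lists of $f$-factors of the $x_i$ of sort $f$ solve $E_f$ over $\Gamma_f$.
\end{lemma}

\begin{proof}
Choose representatives $x_1,\dots,x_r$ of the orbits that meet $v(V)$, in order of non-decreasing size. Define $X^L$, $H_i$ and $S_i$ so that the valuation is exact and gives $X^L$ the value $v(X)$. The sort of $R_i$ is the head of $x_i$ if that is an associative symbol of $\PP$, and $0$ otherwise.

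Every definition of $R_i$ has the value $x_i$. So (L1) and (L3) follow from Lemma~\ref{lem:formal}. Condition (L2) holds because $\approx$ preserves head and size.

For $x\in\Gamma_f$, let $\spp(x)$ consist of the atoms of $A_0$ that are not fresh for $x$ and of the index $j$, if any, with $x\in Gx_j$. By exactness, $\pi R_j\mapsto\pi\cdot x_j$ identifies $B_f$ with a subalphabet of $\Gamma_f$. The equations of $E_f$ hold because the factorisation into $f$-factors is unique. If $R_i$ has sort $f$, the factors of $x_i$ are smaller than $x_i$, and every atom fresh for $x_i$ is fresh for them. So their sets $\spp$ are contained in $\Omega_{R_i}$. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Suppose a complete family of solutions is given for each system $E_f$ of each consistent layout. Then every solution of $\PP$ belongs to $\U(T(L,(\tau_f)_f))$ for some consistent $L$ and some members $\tau_f$ of these families.
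\end{theorem}

\begin{proof}
Extend the solution to $Q$ and apply Lemma~\ref{lem:layout}. Write the resulting solution of $E_f$ as $\varphi_f\tau_f$, with $\tau_f$ in the given family. Give a parameter $R_i$ the value $x_i$. Give a parameter $Z\in N_f$ the $f$-product of $\varphi_f(Z)$. These values satisfy $\Delta'$ and $F$, by exactness and because $\varphi_f$ is a morphism.

We check by induction that $R_i\delta$ has the value $x_i$. This is clear for sort $0$. For sort $f$, each letter $y$ of $\tau_f(R_i)$ evaluates to the $f$-product of $\varphi_f(y)$; for $y\in B_f$ this is the induction hypothesis. So $R_i\delta$ evaluates to the $f$-product of $\varphi_f\tau_f(R_i)$, which is $x_i$. \qed
\end{proof}

\section{Generation of solutions for word systems}\label{sec:words}

We now describe a complete family of solutions of a word system by a finite graph. Each edge compresses the solution words by replacing certain factors with single letters. Recompression of ordinary words uses pairs of distinct letters and repetitions of one letter. Here the repetitions are replaced by the following words.

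\begin{definition}[Power]
For a letter $y$, $\gamma\in G$ and $e\ge1$, the \emph{power} $y^{[\gamma,e]}$ is the word $y\,(\gamma y)\cdots(\gamma^{e-1}y)$. We call $e$ its \emph{exponent}.
\end{definition}

Letters are powers. Non-empty factors of powers, and images of powers under $G$, are powers.

\begin{example}
The solutions for $X$ in Example~\ref{ex:power} are powers. On the other hand, consider the word
\[
(a_1*a_2)\ (a_2*a_3)\ (a_3*a_1)\ (a_1*a_4).
\]
Its letters lie in one orbit, and so do its three factors of length two. Yet it is not a power: the first three letters force $\gamma$ to contain the cycle $(a_1\,a_2\,a_3)$. Longer windows are therefore needed to detect powers.
\end{example}

\begin{definition}[Colours]
The \emph{window} at position $i$ of a word $W$ is $W[i..\min(i+k,|W|)]$. Its orbit is the \emph{colour} $c(i)$. A \emph{stretch} is a maximal interval of positions of one colour.
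\end{definition}

\begin{lemma}[Stretches are powers]\label{lem:stretch}
The factor of $W$ on a stretch is a power.
\end{lemma}

\begin{proof}
Let the stretch be $[i,j]$; we may assume $j>i$. Consecutive windows of equal length have the full length $k+1$, so all windows of the stretch do. Choose $\gamma$ mapping the window at $i$ to the window at $i+1$, and put $y=W[i]$. Then the window at $i$ is $u=y^{[\gamma,k+1]}$.

Let $K_t$ be the stabiliser of $y^{[\gamma,t]}$. These groups decrease, and $K_{t+1}=K_1\cap\gamma K_t\gamma^{-1}$. So once two consecutive groups agree, the sequence is constant. There are fewer than $k$ strict steps, hence $K_k=K_{k+1}$.

We claim that the window at $i+p\le j$ is $\gamma^pu$. This holds for $p=0$. Suppose it holds for $p$, and $i+p<j$. The next window is in the orbit of $u$, so it equals $\gamma^{p+1}\rho u$ for some $\rho\in G$. Its first $k$ letters are the last $k$ letters of $\gamma^pu$, that is, $\gamma^{p+1}y^{[\gamma,k]}$. Hence $\rho\in K_k=K_{k+1}$, and $\rho u=u$. This proves the claim, and so $W[i+p]=\gamma^py$. \qed
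\end{proof}

\begin{definition}[Cuts and blocks]
Fix a set $\mathcal L$ of colours. A position $i<|W|$ is a \emph{cut} unless $c(i)=c(i+1)$, or $c(i)\in\mathcal L$ and $c(i+1)\notin\mathcal L$. The last position is always a cut. Splitting $W$ after each cut gives its \emph{blocks}. A position $i$ is \emph{inner} if $i+k+1\le|W|$.
\end{definition}

Inside a block, the colour can only change by leaving $\mathcal L$, so it changes at most once. Whether an inner position $i$ is a cut depends only on the orbit of $W[i..i+k+1]$. Thus we have two facts.
\begin{description}
\item[(B1)] Every non-empty factor of a block is a product of at most two powers.
\item[(B2)] If $\pi x$ occurs in $W$, an inner position of $x$ is a cut of $x$ iff the corresponding position of $W$ is a cut of $W$.
\end{description}

\begin{definition}[Step]
Let $E$ and $E'$ be systems with alphabets $B$ and $B'$. Suppose every unknown of $E'$ is an unknown of $E$, with the same set $\Omega_X$. A \emph{step} from $E$ to $E'$ consists of:
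\begin{itemize}
\item a finite alphabet $D\supseteq B$;
\item a substitution $\theta$ with $\theta(X)=u_XXv_X$ if $X$ is an unknown of $E'$, and $\theta(X)=u_X$ otherwise, where $u_X\in D^+$, $v_X\in D^*$, and $\spp(u_X),\spp(v_X)\subseteq\Omega_X$;
\item a morphism $h$ from $B'$ to $D$.
\end{itemize}
We require $\theta(E)$ and $h(E')$ to be identical lists of equations. Here $\theta$ is applied equivariantly to the symbols $\pi.X$, and $h$ leaves these symbols unchanged.

The step is \emph{short} if $D$ consists of $B$ and the orbits of the letters in the words $u_X,v_X$, and each of $u_X$, $v_X$ and $h(b)$, for $b$ an orbit representative, is a product of at most $k+4$ powers.
\end{definition}

Let $\|E\|$ be the larger of the number of occurrences of letters in $E$ and the number of orbits of its alphabet. Fix a system $E_0$ with $m$ equations and $n$ occurrences of unknowns, and put
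\[
\Lambda=\max\{\,\|E_0\|,\ 4(n(k+2)+2m)\,\}.
\]
A \emph{node} is a system $E$ with $m$ equations, unknowns among those of $E_0$, at most $n$ occurrences of unknowns, and $\|E\|\le\Lambda$. Nodes have descriptions of polynomial size, and we identify them with these descriptions. A node is \emph{final} if it has no unknowns and its equations are identities.

\begin{lemma}[Compression]\label{lem:compress}
Let $\tau$ be a solution over $\Gamma$ of a node $E$ that has an unknown. There are a short step $(D,\theta,h)$ from $E$ to a node $E'$, with $D\subseteq\Gamma$, a solution $\tau'$ of $E'$ over an alphabet $\Gamma'$, and a morphism $\bar h$ from $\Gamma'$ to $\Gamma$ extending $h$, such that
\[
\tau(X)=u_X\,\bar h(\tau'(X))\,v_X \text{ for unknowns of }E',\qquad \tau(X)=u_X\text{ for the others}.
\]
Moreover $\sum_X|\tau'(X)|<\sum_X|\tau(X)|$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be a set of colours, to be chosen below. Let $\Gamma'$ be $\Gamma^+$ regarded as an alphabet, and let $\bar h$ send each of its letters to the word that it is.

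\emph{The substitution.} Let $x=\tau(X)$. If $x$ has at least two inner cuts, its \emph{core} is the factor that starts just after the first of them and ends at the last. Write $x=u_X\,\mathit{core}\,v_X$, keep $X$, and let $\tau'(X)$ be the sequence of blocks of $x$ in the core. If $x$ has at most one inner cut, put $u_X=x$ and remove $X$. Since $u_X$ is never empty, the total length decreases.

The prefix of $x$ up to its first inner cut is a block. The part after its last inner cut, or all of $x$ if there is none, consists of a factor of a block and at most $k$ further letters. By (B1), $u_X$ and $v_X$ are products of at most $k+4$ powers.

\emph{The new system.} Let $U$ be a side of an equation, and write $\tau(U)$ as a sequence of blocks. Consider an occurrence $\pi.X$ in $U$ with $X$ kept. By (B2), the corresponding copy of the core is a union of consecutive blocks, which spell $\pi\tau'(X)$. Replace these blocks by $\pi.X$. Doing so for all occurrences gives a word $U'$.

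These words are the sides of $E'$. Its alphabet $B'$ consists of the orbits of the remaining blocks, and $h$ is the restriction of $\bar h$. By construction $h(U')=\theta(U)$, and by (B1) the step is short. The word $\tau'(U')$ is the sequence of blocks of $\tau(U)$, which depends only on the word $\tau(U)$. Hence $\tau'$ solves $E'$.

\emph{The size.} Occurrences of unknowns are not created, so it remains to bound the number of letters. Each letter of $U'$ is a block outside the cores. We count it by the cut at which it ends. There are three cases.
\begin{enumerate}
\item The cut lies in the value of an occurrence of an unknown. Then it is one of the at most $k+1$ non-inner positions of that value, or its first inner cut. This gives at most $n(k+2)$ letters in all.
\item The cut is the last position of $\tau(U)$. This gives at most $2m$ letters.
\item The cut is another position, coming from a letter of $U$. There are at most $\Lambda$ such positions in all.
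\end{enumerate}
Put each of the finitely many relevant colours into $\mathcal L$ independently with probability $1/2$. A position of the third kind is a cut with probability $0$ if $c(i)=c(i+1)$, and $3/4$ otherwise. So for some $\mathcal L$,
\[
\|E'\|\le n(k+2)+2m+\tfrac34\Lambda\le\Lambda ,
\]
and $E'$ is a node. \qed
\end{proof}

There are infinitely many short steps, because exponents are unbounded. A \emph{shape} consists of two nodes and the data of a short step between them, with the exponents left as variables $\mathbf e=(e_1,\dots,e_s)$. Shapes have polynomial size. We use the fact that a solvable system of linear equations and inequalities over the integers has a solution whose bit length is polynomial in that of the system~\cite{papa}.

\begin{lemma}[Exponents]\label{lem:exp}
For each shape, the set of vectors $\mathbf e$ that make it a step is a finite union of sets, each defined by a system of linear equations, inequalities and congruences of polynomial size. These systems can be enumerated in polynomial space.
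\end{lemma}

\begin{proof}
For corresponding sides $U$ and $U'$, the words $\theta(U)$ and $h(U')$ are concatenations of polynomially many \emph{pieces}. A piece is a power or a symbol $\pi.X$, the latter of length one. The endpoints of the pieces are affine forms in $\mathbf e$ of polynomial size. Let $\Phi$ consist of the $e_i$ and of all differences of two such forms.

Call two integers \emph{alike} if they are equal, or if they have the same sign, are congruent modulo $q$, and both have absolute value at least $q$. Call two vectors alike if they give alike values to every form in $\Phi$. We claim that, of two alike vectors, both or neither give a step.

One requirement is that $h$ be a morphism: the stabiliser of each representative $b$ fixes $h(b)$, and $\spp(h(b))\subseteq\spp(b)$. This, and the conditions on $\spp(u_X)$ and $\spp(v_X)$, depend only on the set of letters of each power. That set depends only on $\min(e_i,q)$, because $\gamma^q$ is the identity.

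The other requirement is $\theta(U)=h(U')$. Alike vectors order the endpoints in the same way. In particular they agree on whether the two words have equal length. If so, the endpoints divide the words into corresponding segments, each contained in one piece of each word. If one of these two pieces is a symbol $\pi.X$, the comparison does not depend on $\mathbf e$. Otherwise we compare two powers of a common length $\ell$. Their first letters depend only on the offsets of the segment in the two pieces, modulo $q$. Both have period $q$, so they are equal iff their first $\min(\ell,q)$ letters are. The offsets and $\ell$ are values of forms in $\Phi$, and the claim follows.

Each class of alike vectors is defined by a system of the stated kind, with $q$ written in binary. A congruence becomes an equation with one more variable. So a non-empty class contains a vector of polynomial bit length. Enumerate the classes, and search each for such a vector. Test this vector by going through the positions of the words with binary counters. All this takes polynomial space. \qed
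\end{proof}

\begin{definition}[Derivation graph]
The graph $\mathcal G(E_0)$ has the nodes defined above. It has one edge for each shape and each of its non-empty classes given by Lemma~\ref{lem:exp}. An \emph{accepting path} is a path from $E_0$ to a final node, together with a choice of exponents in the class of each edge traversed.
\end{definition}

We associate with a path $p$ from a node $E$ to a final node, with exponents chosen, a map $\tau_p$ over an alphabet $B\uplus N_p$. For the empty path, $\tau_p$ and $N_p$ are empty. Suppose that $p$ is a step $(D,\theta,h)$ followed by a path $p'$. Rename $N_{p'}$ apart from $D$, and extend $h$ to $\hat h$ by the identity on $N_{p'}$. Put $N_p=(D\setminus B)\uplus N_{p'}$ and
\[
\tau_p(X)=u_X\,\hat h(\tau_{p'}(X))\,v_X ,
\]
or $\tau_p(X)=u_X$ if the step removes $X$.

\begin{theorem}[Solutions of word systems]\label{thm:words}
The maps $\tau_p$, for accepting paths $p$, form a complete family of solutions of $E_0$. The graph $\mathcal G(E_0)$ can be computed, and the existence of an accepting path decided, in space polynomial in $|\Omega|$ and the size of the description of $E_0$.
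\end{theorem}

\begin{proof}
We show by induction on $p$ that $\tau_p$ is a solution. From $\theta(U)=h(U')$ we get $\tau_p(U)=\hat h(\tau_{p'}(U'))$ for every side $U$. So the equations hold. The sets $\Omega_X$ are respected because $\hat h$ is a morphism.

For completeness, let $\tau$ solve a node $E$ over $\Gamma$. We use induction on $\sum_X|\tau(X)|$. If $E$ has no unknown, it is final. Otherwise apply Lemma~\ref{lem:compress}. By induction, $\tau'=\varphi'\tau_{p'}$ for a path $p'$ from $E'$ and a morphism $\varphi'$ that is the identity on $B'$. Let $p$ be the step followed by $p'$. Define $\varphi$ as the identity on $D$ and as $\bar h\varphi'$ on $N_{p'}$. Then $\varphi\hat h=\bar h\varphi'$ on both $B'$ and $N_{p'}$. Therefore
\[
\varphi\tau_p(X)=u_X\,\bar h(\varphi'\tau_{p'}(X))\,v_X=\tau(X)
\]
for each unknown that is kept. For the others, both sides are $u_X$.

Nodes and edges have polynomial size and are enumerated in polynomial space, by Lemma~\ref{lem:exp}. A path can be guessed one edge at a time, and Savitch's theorem removes the nondeterminism. \qed
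\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\PP$ be a nominal problem over free, commutative and associative symbols. Let $\mathcal T$ be the set of triples $T(L,(\tau_{p_f})_f)$, where $L$ is a consistent layout and each $p_f$ is an accepting path of $\mathcal G(E_f)$. Then
\[
\U(\PP)=\bigcup_{T\in\mathcal T}\U(T).
\]
The consistent layouts and their graphs have at most exponential total size and can be computed in polynomial space. Solvability of $\PP$ is in PSPACE. For problems without associative symbols, $\mathcal T$ is finite and solvability is in NP.
\end{theorem}

\begin{proof}
The equality follows from Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:words}. Layouts and their systems have polynomial size, which gives the bounds on the description. Every triple has a solution. So $\PP$ is solvable iff there is a consistent layout all of whose graphs have accepting paths, and this is decidable in polynomial space. Without associative symbols there are no graphs: each consistent layout gives one triple and is a certificate checkable in polynomial time. \qed
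\end{proof}

\section{Negative constraints and AC symbols}\label{sec:neg}

We now consider Boolean combinations of equations and freshness constraints, over the ground terms of a given finite signature $\Sigma$. Under an exact valuation, negative constraints can be checked formally. We therefore need to force exactness, and first to know which stabilisers are possible.

The \emph{type} of a ground term is the pair $(H,S)$ of its stabiliser in $G$ and its set of free atoms in $A_0$. A pair is \emph{realisable} if it is the type of a ground term. The commutative case of the next lemma extends the power-of-two criterion for cycles in~\cite{source} to groups.

\begin{lemma}[Realisable types]\label{lem:types}
A pair $(H,S)$ is realisable iff $H=K\times\Sym(A_0\setminus S)$ for a group $K\le\Sym(S)$ which is
\begin{itemize}
\item trivial, if $\Sigma$ has neither C nor AC symbols;
\item of order a power of two, if $\Sigma$ has a C symbol and no AC symbol;
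\item arbitrary, if $\Sigma$ has an AC symbol.
\end{itemize}
\end{lemma}

\begin{proof}
The stabiliser of a term preserves $S$ and contains $\Sym(A_0\setminus S)$, so it is such a product.

Suppose there is no AC symbol. We show by induction on the size of $t$ that a permutation $\pi$ of odd order fixing $t$ fixes each free atom of $t$. The cases of atoms and $\unit$ are clear. For pairs, free symbols and associative symbols, $\pi$ fixes each argument or factor. For an abstraction, rename the bound atom to one fixed by $\pi$; then $\pi$ fixes the body. For a commutative symbol, $\pi^2$ fixes both arguments, and $\pi$ is a power of $\pi^2$. Hence every element of $K$ has order a power of two, and so does $K$. Without C symbols, the same induction applies to every $\pi$, and $K$ is trivial.

Conversely, let $t_0$ be a tuple listing $S$. If $K$ is trivial, take $t=t_0$. If there is an AC symbol, let $t$ be the product under it of the terms $\kappa\cdot t_0$, $\kappa\in K$. If $|K|=2^s$ and $*$ is commutative, take a chain $1=K_0<\dots<K_s=K$ with all indices two. Choose $\gamma_i\in K_{i+1}\setminus K_i$, and put $t_{i+1}=t_i*(\gamma_i\cdot t_i)$ and $t=t_s$. Since $K_i$ is normal in $K_{i+1}$ and $\gamma_i^2\in K_i$, induction shows that $K_i$ fixes $t_i$.

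In each case $K$ fixes $t$, and $t$ is assembled from the tuples $\kappa\cdot t_0$, $\kappa\in K$. A permutation fixing $t$ must send $t_0$ to one of these tuples, so it agrees on $S$ with an element of $K$. Hence $t$ has type $(H,S)$. \qed
\end{proof}

Word disequations are usually expressed by exhibiting a first differing letter. Here we must exclude $\gamma x=y$ for exponentially many $\gamma$ at once. A few letters suffice for that too.

\begin{definition}[Separator]
A \emph{separator} for unknowns $X,Y$, possibly equal, is a pair of equations
\[
X=U\,T,\qquad Y=(\gamma_0U)\,T' ,
\]
with $\gamma_0\in G$. The word $U$ has at most $k$ letters $c_1,\dots,c_s$ and at most $k+1$ new unknowns. Each of $T,T'$ is empty, a letter, or a letter followed by a new unknown. New unknowns $Z$ have $\Omega_Z=\Omega$.

The set $C$ of \emph{candidates} is empty if exactly one of $T,T'$ is empty. Otherwise it consists of the $\gamma\in G$ such that $\gamma c_t=\gamma_0c_t$ for all $t$ and, if $T,T'$ begin with letters $b,b'$, also $\gamma b=b'$.
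\end{definition}

\begin{lemma}[Separation]\label{lem:sep}
\begin{enumerate}
\item Let $\tau$ solve a separator. Let $\mu$ be an equivariant letter-to-letter map, defined on the orbits of the letters of $\tau(X)$ and $\tau(Y)$ and injective on the union of the orbits of the letters of the separator. If $\gamma\mu(\tau(X))=\mu(\tau(Y))$, then $\gamma\in C$.
\item For all $x,y\in\Gamma^+$ there is a separator with letters from $\Gamma$ that has a solution with $X\mapsto x$ and $Y\mapsto y$, and satisfies $C\subseteq\{\gamma\mid\gamma x=y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The words $\tau(U)$ and $\gamma_0\tau(U)$ have the same length. So $T$ and $T'$ are both empty or both non-empty. Now compare the positions of the $c_t$, and the position following $\tau(U)$.

2. For $0\le p\le\min(|x|,|y|)$, let $C_p=\{\gamma\mid\gamma x[1..p]=y[1..p]\}$. Let $\ell$ be the largest $p$ with $C_p\neq\emptyset$, and take $\gamma_0\in C_\ell$. The sets $G=C_0\supseteq\dots\supseteq C_\ell$ are cosets of subgroups, so $C_p\ne C_{p-1}$ for fewer than $k$ positions $p\le\ell$.

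Form $U$ from $x[1..\ell]$ by keeping the letters at these positions and replacing each maximal non-empty factor made of other positions by a new unknown. Form $T$ and $T'$ from the remaining suffixes of $x$ and $y$, keeping the first letter and replacing the rest, if any, by a new unknown.

By induction on $p\le\ell$, every candidate lies in $C_p$. If both suffixes are empty, this gives $\gamma x=y$. If both are non-empty, a candidate would lie in $C_{\ell+1}=\emptyset$. If exactly one is empty, $C=\emptyset$ by definition. \qed
\end{proof}

\begin{theorem}[Quantifier-free formulas]\label{thm:neg}
Given a finite signature $\Sigma$ and a Boolean combination of nominal equations and freshness constraints over $\Sigma$, the existence of a ground substitution satisfying it is decidable. The problem is in PSPACE for signatures with free, C and A symbols. It is in NEXPTIME for signatures with free, C, A and AC symbols.
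\end{theorem}

\begin{proof}
Guess truth values for the atomic constraints that satisfy the formula, and flatten. This gives a flat problem $Q$ together with negative constraints $X\not\approx Y$ and $\neg(a\#X)$. The set $A_0$ contains all atoms of the formula.

We allow AC symbols as sorts, and treat them like associative symbols in (L2). For an AC symbol $f$, the system $E_f$ is read commutatively: unknowns denote non-empty finite multisets of letters. Definition~\ref{def:triple}, Theorem~\ref{thm:sound} and Lemma~\ref{lem:layout} carry over, with the same proofs and multisets in place of words. They also apply to ground classes in place of $M_\nabla$.

\smallskip\emph{The procedure.} Guess a consistent layout with these further properties.
\begin{description}
\item[(L4)] The negative constraints hold formally, and all $(H_i,S_i)$ are realisable.
\item[(L5)] Let $t,t'$ be definitions of variables $R_i,R_j$ of sort $0$. If $\gamma\in G$ and $\gamma\cdot t\equiv t'$, then $i=j$ and $\gamma\in H_i$. No $a\in S_i$ satisfies $a\,\#_L\,t$.
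\end{description}
For each sort $f\neq0$, enlarge $B_f$ by guessing \emph{extra} orbits. Each extra representative has $\spp\subseteq A_0$, and its stabiliser and $\spp$ form a realisable pair.

If $f$ is associative, guess polynomially many extra orbits and add to $E_f$ the following equations, for all unknowns $R_i,R_j$ with $i\le j$. All other unknowns in them are new, with $\Omega_Z=\Omega$.
\begin{description}
\item[(a)] An equation $R_i=Z\,Z'$.
\item[(b)] For each $a\in S_i$, an equation $R_i=Z\,c\,Z'$, where $c$ is a letter with $a\in\spp(c)$. Either of $Z,Z'$ may be omitted.
\item[(c)] A separator for $R_i,R_j$ with $C\subseteq H_i$ if $i=j$, and $C=\emptyset$ if $i<j$.
\end{description}
Check, by Theorem~\ref{thm:words}, that the enlarged system has a solution.

If $f$ is AC, guess at most $2r+r|A_0|+r^2q$ extra orbits. Check that $E_f$ has a solution $\tau_f$ over the enlarged alphabet such that:
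\begin{description}
\item[(a$'$)] each $\tau_f(R_i)$ has at least two elements, counted with multiplicity;
\item[(b$'$)] $S_i\subseteq\spp(\tau_f(R_i))$;
\item[(c$'$)] $\gamma\tau_f(R_i)\ne\tau_f(R_j)$ whenever $i\neq j$ or $\gamma\notin H_i$.
\end{description}

\emph{Complexity.} Conditions (L4), (L5) and (c) are checked in polynomial space by enumerating $G$ and using Lemma~\ref{lem:types}. This gives PSPACE when there are no AC symbols. For an AC symbol, the enlarged alphabet has exponentially many letters. The conditions on $\tau_f$ form a Boolean combination, of exponential size, of linear constraints on multiplicities. If it is satisfiable, it has a solution of exponential bit length~\cite{papa}, which can be guessed and checked. As PSPACE is contained in NEXPTIME, the second bound follows.

\smallskip\emph{A ground solution makes the procedure accept.} Take the layout of Lemma~\ref{lem:layout}. Exactness and Lemma~\ref{lem:formal} give (L4) and (L5). The letters of $\Gamma_f$ outside $B_f$ have $\spp\subseteq A_0$ and realisable types, so their orbits may serve as extra orbits.

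For associative $f$, the factorisations of the $x_i$ satisfy (a) and suitable equations (b). Lemma~\ref{lem:sep}(2) supplies (c), since $\{\gamma\mid\gamma\cdot x_i=x_j\}$ is $H_i$ or empty.

For an AC symbol, the multisets of factors satisfy (a$'$)--(c$'$) over $\Gamma_f$. Keep $B_f$, the orbits of two factors of each $x_i$, the orbit of one witness for each atom in (b$'$), and the orbit of one letter witnessing each inequality in (c$'$). Delete all other letters. Deletion commutes with multiset union and with $G$, so $E_f$ is still satisfied, and the witnesses remain.

\smallskip\emph{If the procedure accepts, there is a ground solution.} Let $\tau_f$ be the solutions found, and form the triple of Definition~\ref{def:triple}. To each parameter $R_i$ and each extra representative, assign a \emph{generic} value $\langle t,z\rangle$. Here $t$ has the prescribed type, and $z\notin A_0$ is an atom, different for different parameters. Assign $\unit$ to all other parameters. Let $w$ be the resulting valuation. By the proof of Theorem~\ref{thm:sound}, it respects all $R_i$ and yields a solution of $Q$. By (L4) and Lemma~\ref{lem:formal}, it suffices to show that $w$ is exact.

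If $R_i$ has sort $f$, then $w(R_i)$ has head $f$, by (a) or (a$'$). If it has sort $0$, its value is generic or has the head of its definition. So values of different sorts lie in different orbits, and no $w(R_i)$ is an atom outside $A_0$.

A generic value has the prescribed type. It is not in the orbit of another generic value, because $G$ fixes $z$. Nor is it in the orbit of a value defined by a pair, whose second component is some $\rho\cdot w(R_l)$. Thus it shares its orbit with no other value under consideration.

We now show by induction on $j$ that $w$ is exact on $R_1,\dots,R_j$. The case where $R_j$ is a parameter has just been settled. If $R_j$ has sort $0$ and a definition, then $w$ is exact on the variables in the definitions of all $R_i$ with $i\le j$. So (L5) and Lemma~\ref{lem:formal} give the claim.

Let $R_j$ have sort $f$, and let $R_i$, with $i\le j$, also have sort $f$. The letters of $\tau_f(R_i)$ and $\tau_f(R_j)$ evaluate to classes whose head is not $f$. So letterwise evaluation gives the $f$-factors of $w(R_i)$ and $w(R_j)$. By the induction hypothesis and the properties of generic values, evaluation is injective on the union of the extra orbits and the orbits of the letters $R_l$ with $l<j$. On these orbits it also turns $\spp\cap A_0$ into the set of free atoms in $A_0$.

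For associative $f$, these orbits contain all letters in (b) and (c) for $R_i,R_j$, since each such letter occurs, up to $G$, in $\tau_f(R_i)$ or $\tau_f(R_j)$. For an AC symbol they contain all letters of these two multisets. So (b) or (b$'$) shows that every atom of $S_j$ is free in $w(R_j)$. Finally, (c) with Lemma~\ref{lem:sep}(1), or (c$'$), shows that $\gamma\cdot w(R_i)=w(R_j)$ implies $i=j$ and $\gamma\in H_j$. This completes the induction. \qed
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The reduction of nominal C-unification to fixpoint problems extends to associative operators, once finite derivation trees are replaced by finite derivation graphs. The graphs are computed in polynomial space, although the permutation group and the alphabets involved are exponentially large. The method also decides ground satisfiability of quantifier-free formulas modulo A, C and AC together.

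We have not shown that the PSPACE bound is tight: the lower bound available is the NP-hardness of nominal C-unification~\cite{source}. The sets of triples obtained are complete but need not be minimal. Operators with units, and a formalisation in a proof assistant, remain to be considered.

\end{document}
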